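# DECONVOLUTION ON $SO(N)$ WITH INVOLUTION ERRORS AND THE BINARY DIGITS OF $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random rotation is observed after multiplication by a fixed number of independent random conjugates of an involution $\sigma\in SO(N)$. This paper asks whether its density is identifiable. For even $N$ and noncentral $\sigma$ it never is. For $N=2k+1$, every involution gives an identifiable model if and only if there is no $\ell$ with $1\le\ell\le k$ for which $4^\ell$ divides $k(k+1)\cdots(k+\ell-1)$ or $k(k-1)\cdots(k-\ell+1)$. About 54% of odd $N$ qualify. For the others, the least such $\ell$ gives the smallest absolute trace, $2\ell+1$, at which identifiability fails. For odd $N>2(\operatorname{tr}\sigma)^2$, identifiability is decided by one 2-adic equation, and an identifiable error has degree of ill-posedness exactly $(N^2-1)/8$ per factor. If also $|\operatorname{tr}\sigma|\le5$ and the smoothness exceeds half the dimension of the group, the minimax rate is determined.

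*Key words and phrases.* Characters, Hilbert–Kamke problem, identifiability, local–global principle, minimax rates, Schur polynomials.

## 1. Introduction

In Euclidean deconvolution one observes $Y=X+\varepsilon$. The density of $X$ is identifiable when the characteristic function of $\varepsilon$ has no zeros, and the decay of that function fixes the rate of estimation; see Fan (1991). Kim (1998) carried the method over to

$$Y=X\varepsilon,\qquad X,\varepsilon\in SO(N).\tag{1.1}$$

His theorems take the invertibility of the Fourier transform of the error as a hypothesis. So does the later theory of Kim and Richards (2001), Kim and Koo (2002) and Koo and Kim (2008).

Kim's example comes from the random walks of Rosenthal (1994). The error is a product of $p$ half-turns in random planes of $\mathbf R^5$. Invertibility holds because no irreducible character of $SO(5)$ vanishes at a half-turn, and Kim suggests in passing that the argument extends to every $N$.

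A half-turn is an involution, that is, an element of order 2. We therefore ask: *in which dimensions can the error generated by every involution be removed?* We answer this for all $N$, and the answer is arithmetic. Even $N\ge4$ always fail. The odd $N<70$ that fail are

$$9,\ 17,\ 25,\ 31,\ 33,\ 35,\ 41,\ 49,\ 57,\ 61,\ 63,\ 65,\ 67,\ 69.$$

The half-turn itself first fails, among odd dimensions, at $N=9$.

The closest earlier work is in representation theory. For the involution of trace $\pm1$, character values are given by a product formula; see Ayyer and Kumari (2022) and Nadimpalli, Pattanayak and Prasad (2025). For the other involutions of $SO(2k+1)$, Karmakar (2024) expresses them as alternating sums. He remarks that the vanishing theorem he proves for the other classical groups has no counterpart here. We show that zeros do occur, and we find exactly the dimensions in which they do.

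Section 2 expresses the transform of the error as a ratio of Schur polynomials. Section 3 states the main results, and Section 4 applies them to small traces and to the half-turn. Section 5 discusses the sources of the methods and what is left open. All proofs are in Section 6. The Appendix states the analytic number theory that we use.

## 2. Preparation

We follow the notation of Kim (1998); for background, see Bröcker and tom Dieck (1985). The irreducible representations of $SO(N)$ are indexed by signatures $j\in J$, with characters $\chi_j$, dimensions $d_j$ and Laplace–Beltrami eigenvalues $\lambda_j$. For $N=2k+1$,

$$J=\{j\in\mathbf Z^k: j_1\ge\cdots\ge j_k\ge0\},\qquad J_m=\{j\in J:j_1\le m\}.$$

We write $a\ll b$ for $a=O(b)$, and $a\asymp b$ when $a\ll b\ll a$. The $q$-adic integers are $\mathbf Z_q$, and $v$ is the 2-adic valuation. Put

$$w(a)=2a-v(a!)=a+(\text{number of ones in the binary expansion of }a).$$

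### 2.1. Specialization to involutions

Let $N=2k+1$. Every involution $\sigma$ is conjugate to $\operatorname{diag}(-\mathbf I_{2r},\mathbf I_{N-2r})$ for some $1\le r\le k$. Define its *level* $\ell$ by

$$|\operatorname{tr}\sigma|=|N-4r|=2\ell+1.$$

There is exactly one conjugacy class of each level $\ell=0,\dots,k-1$.

To a signature attach $x=x(j)$ by

$$x_i=\pm(2j_i+2k-2i+1),\qquad x_i\equiv1\pmod 4,\tag{2.1}$$

where the congruence fixes the sign. This identifies $J$ with the $k$-element subsets of $1+4\mathbf Z$.

Let $V(x)=\prod_{i<i'}(x_i-x_{i'})$, and let $S_\ell$ be the Schur polynomial of the partition $(\ell,\ell-1,\dots,1)$ in $k$ variables. Thus $V(x)S_\ell(x)=\pm\det[x_i^t]_{i\le k,\,t\in L_\ell}$, where

$$L_\ell=\{0,1,\dots,k-\ell-1\}\cup\{k-\ell+1,k-\ell+3,\dots,k+\ell-1\}.$$

The polynomial $S_\ell$ has integer coefficients. With $P_a(x)=\sum_ix_i^a$,

$$S_0=1,\quad S_1=P_1,\quad S_2=\frac{P_1^3-P_3}{3},\quad S_k=\prod_ix_i\prod_{i<i'}(x_i+x_{i'}).$$

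The elementary and complete symmetric polynomials are $e_a$ and $h_a$; see Macdonald (1995).

**LEMMA 2.1.** *Let $N=2k+1$ and let $\sigma$ have level $\ell$. There are nonzero constants $c,c'$, independent of $j$, such that*

$$\frac{\chi_j(\sigma)}{d_j}=c\,\frac{S_\ell(x)}{S_k(x)},\qquad d_j=c'\,|V(x)S_k(x)|.$$

## 3. The deconvolution problem and main results

Fix an involution $\sigma$ and an integer $p\ge1$. In (1.1), let $\varepsilon$ be independent of $X$ and equal to a product of $p$ independent elements, each uniform on the conjugacy class of $\sigma$. By Schur's lemma,

$$\hat f_Y(j)=\gamma_j^p\,\hat f_X(j),\qquad\gamma_j=\chi_j(\sigma)/d_j.$$

Call $\sigma$ *deconvolvable* if $f_Y$ determines $f_X$. This holds exactly when no $\chi_j(\sigma)$ is zero. Indeed, if $\chi_j(\sigma)=0$, the smooth densities $1$ and $1+\chi_j/(2d_j)$ produce the same law of $Y$.

### 3.1. Identifiability results

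Let $\ell^*=\ell^*(k)$ be the least $\ell\in\{1,\dots,k\}$ such that $4^\ell$ divides one of

$$k(k+1)\cdots(k+\ell-1),\qquad k(k-1)\cdots(k-\ell+1).\tag{3.1}$$

Put $\ell^*=\infty$ if there is none.

**THEOREM 3.1.** *Let $N=2k+1\ge3$.*

(i) *Every involution of level $\ell<\ell^*$ is deconvolvable. In fact, $v(\chi_j(\sigma))=v(d_j)$ for all $j$.*

(ii) *If $\ell^*<\infty$, then $\ell^*<k$ and the involution of level $\ell^*$ is not deconvolvable.*

*If $N\ge4$ is even, no involution other than $-\mathbf I_N$ is deconvolvable.*

**COROLLARY 3.2.** *All involutions of $SO(2k+1)$ are deconvolvable if and only if*

$$k\not\equiv\pm c\pmod{2^{w(c)+2}}\qquad\text{for all }0\le c<k.$$

*The set of such $k$ has natural density $0.540\ldots$.*

The first excluded classes are $0$ modulo 4, $\pm1$ modulo 16, $\pm2$ modulo 32, $\pm3$ modulo 128 and $\pm5$ modulo 512.

Part (ii) of the theorem rests on a local–global principle, which also applies to levels above $\ell^*$.

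**THEOREM 3.3.** *Let $N=2k+1$, $\ell\ge1$ and $k\ge2\ell(2\ell-1)$. The involution of level $\ell$ fails to be deconvolvable if and only if $S_\ell$ has a zero in $(1+4\mathbf Z_2)^k$ with at least $2\ell-1$ distinct coordinates. For fixed $\ell$ and all sufficiently large $k$, this depends only on $k$ modulo $4^\ell$.*

### 3.2. Rates of convergence

Let $N=2k+1$ and put

$$\nu=\dim SO(N)=2k^2+k,\qquad\beta=\frac{k(k+1)}2=\frac{N^2-1}8,\qquad\rho_n(\kappa)=n^{-2s/(2s+2p\beta+\nu-\kappa)}.$$

Fix $s>0$ and $C_0>0$. Let $\mathcal F_s$ be the set of densities with $\sum_j\lambda_j^sd_j\operatorname{tr}|\hat f(j)|^2\le C_0$. For a sample $Y_1,\dots,Y_n$, the minimax risk is

$$\mathcal R_n=\inf_{\tilde f}\sup_{f_X\in\mathcal F_s}E\|\tilde f-f_X\|_2^2.$$

The *degree of ill-posedness* is the least $t$ for which $|\gamma_j|^{-p}\ll(1+\lambda_j)^{t/2}$. The lower bounds below require

$$\ell=0,\qquad\text{or}\quad\ell=1,\ k\ge3,\qquad\text{or}\quad\ell\ge2,\ k\ge2\ell(2\ell-1)+2.\tag{3.2}$$

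This holds whenever $N>2(\operatorname{tr}\sigma)^2$.

**THEOREM 3.4.** *Let $\sigma\in SO(2k+1)$ be a deconvolvable involution of level $\ell$.*

(i) *The degree of ill-posedness is at most $p\beta$, and $\mathcal R_n\ll\rho_n(0)$.*

(ii) *Under (3.2), the degree of ill-posedness equals $p\beta$. If also $s>\nu/2$, then $\mathcal R_n\gg\rho_n(\ell^2)$.*

(iii) *Under (3.2), if $\ell\le2$ and $s>\nu/2$, then $\mathcal R_n\asymp\rho_n(\ell(\ell+1)/2)$.*

*The upper bounds are attained by Kim's estimator with a suitable cutoff.*

Kim's Theorem 3.2, applied with $|\chi_j(\sigma)|\ge1$, gives the rate in (i) with $k^2$ in place of $\beta$.

## 4. Applications and examples

### 4.1. Small traces

Let $N=2k+1$. The involution of trace $\pm1$ is always deconvolvable. The involution of trace $\pm3$ is deconvolvable if and only if $4\nmid k$.

For $k\ge12$, the involution of trace $\pm5$ is deconvolvable if and only if $4\nmid k$ and $k\not\equiv\pm1\pmod{16}$. Only the case $4\mid k$ goes beyond Theorem 3.1. In that case, writing $x_i=1+4y_i$ gives the polynomial congruence $3S_2/4\equiv k/4+\sum y_i\pmod2$, so Hensel's lemma and Theorem 3.3 apply.

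As an illustration for $N=31$, let the $y_i$ be

$$3,\ 7,\ -10,\ \pm1,\ \pm2,\ \pm5,\ \pm9,\ \pm11,\ \pm12.$$

Then $P_1(x)=15$ and $P_3(x)=15^3$. The corresponding character therefore vanishes at level 2.

### 4.2. Rosenthal's half-turn

The half-turn $R_\pi$ is the case $r=1$. Only the first product in (3.1) is needed for a sufficient condition.

**PROPOSITION 4.1.** *Let $N=2k+1\ge3$. If $4^i\nmid k(k+1)\cdots(k+i-1)$ for all $i\ge1$, then $R_\pi$ is deconvolvable. It is not deconvolvable if $N$ is a perfect square or $N=17$.*

Together with Theorem 3.1, this settles $3\le N\le30$. In that range the half-turn is deconvolvable exactly when $N$ is odd and $N\not\equiv1\pmod8$.

On $SO(5)$ the half-turn has level 0 and $\gamma_j=6/[x_1x_2(x_1+x_2)]$. For $s>5$ the minimax rate is $n^{-s/(s+3p+5)}$. The bound in Section 4.2 of Kim (1998) is $n^{-s/(s+4p+5)}$.

On $SO(7)$ it has level 1 and $\gamma_j=120(x_1+x_2+x_3)/S_3(x)$. The numerator changes sign but never vanishes, because the sum is odd. A typical multiplier at frequency $m$ has order $m^{-5}$, while those next to the plane $x_1+x_2+x_3=0$ typically have order $m^{-6}$. The latter determine the minimax rate, which is $n^{-s/(s+6p+10)}$ for $s>21/2$.

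## 5. Discussion

That the inversion of an averaging operator can be a Diophantine problem is familiar from Diaconis and Graham (1985), who treat the binary cube.

The idea of proving nonvanishing through a constant 2-adic valuation appears in Karmakar (2026). For the groups $E_6$, $E_7$ and $E_8$, he shows by a finite computation that a character which is nonzero at the principal involution has the same valuation at the other inner involutions. Theorem 3.1 decides the corresponding question along the whole family $SO(2k+1)$.

Lemma 2.1 is a limiting form of Weyl's formula. The polynomials $S_\ell$ are the classical Hurwitz determinants and, in the odd power sums, the polynomials of Adler and Moser (1978). The expansion (6.2) is a form of Lascoux's binomial formula [Macdonald (1995), Section I.3]. We obtain it by the interpolation device that Lenstra (1999) used to bound the number of $p$-adic zeros of sparse polynomials. The passage to integer zeros depends on Wooley (2023). For $N=61$ we use his theorem with exactly the least number of variables it allows.

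Two matters are left open.

First, we do not classify every individual involution of level $\ell>\ell^*$ when $k<2\ell(2\ell-1)$. The first undecided half-turn is $N=31$. Once $(\operatorname{tr}\sigma)^2>4N$, the degree of $S_\ell$ exceeds the number of variables, and we see no reason to expect a local–global principle.

Second, for $\ell\ge3$ the bounds of Theorem 3.4 differ by $\ell^2$ in the denominator of the exponent. Closing the gap requires counting integer Toeplitz matrices of small determinant; see Lemma 6.1.

## 6. Proofs

**PROOF OF LEMMA 2.1.** At a rotation with angles $\theta_1,\dots,\theta_k$, Weyl's formula gives $\chi_j$ as a constant multiple of

$$\det[\sin(|x_i|\theta_a/2)]\Big/\Big\{\prod_a\sin(\theta_a/2)\prod_{a<a'}(\cos\theta_a-\cos\theta_{a'})\Big\}.$$

Put $\theta_a=\pi+\eta_a$ for $a\le r$ and $\theta_a=\eta_a$ for $a>r$. By (2.1), $\sin(x_i(\pi+\eta)/2)=\cos(x_i\eta/2)$. Divide numerator and denominator by

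$$V(\eta_1^2,\dots,\eta_r^2)\,V(\eta_{r+1}^2,\dots,\eta_k^2)\,\eta_{r+1}\cdots\eta_k$$

and let $\eta\to0$. The denominator has a nonzero limit. By Taylor expansion, the numerator tends to a nonzero constant times $\prod_i\operatorname{sgn}(x_i)\det[x_i^t]$, where $t$ runs through

$$\{0,2,\dots,2r-2\}\cup\{1,3,\dots,2(k-r)-1\}.$$

This set is $L_\ell$. The same computation with $r=0$ gives $d_j$ and the set $L_k$. Both formulas follow. □

In the next three proofs, $D=2\ell-1$ and $P=(P_1,P_3,\dots,P_D)$.

**LEMMA 6.1.** *For $\ell\ge1$ we have $S_\ell=\Theta(P)$, where $\Theta$ is a weighted homogeneous polynomial over $\mathbf Q$ that does not depend on $k$. The zeros of $\Theta$ in $\mathbf Q^\ell$ are dense among its zeros in $\mathbf Q_2^\ell$.*

**PROOF.** The dual Jacobi–Trudi identity gives $S_\ell=\det[e_{2i-i'}]_{i,i'\le\ell}$. Multiplying the series $\sum e_az^a$ by an even series with constant term 1 performs unitriangular row operations on this matrix. We may therefore replace the series by

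$$1+\tanh\Big(\sum_{a\text{ odd}}P_az^a/a\Big)=1+T_1z+T_3z^3+\cdots.$$

The even columns become unit vectors, so

$$S_\ell=\pm\det[T_{2i-2i'+1}],\qquad\lfloor\ell/2\rfloor<i\le\ell,\quad1\le i'\le\lceil\ell/2\rceil.$$

The map $P\mapsto(T_1,T_3,\dots,T_D)$ is a triangular polynomial automorphism over $\mathbf Q$. This proves the first claim.

For the second, we must approximate a singular Toeplitz matrix $M$ over $\mathbf Q_2$ by rational singular Toeplitz matrices. Let $Mu=0$ with $u\ne0$. The linear map $M'\mapsto M'u$ on Toeplitz matrices is onto, since its matrix is in echelon form. Hence, for rational $u'$ near $u$, the space $\{M':M'u'=0\}$ contains a point near $M$. That space is defined over $\mathbf Q$, so its rational points are dense in it. □

For $b=(b_1,b_3,\dots,b_D)\in\mathbf Z^\ell$ and an integer $m\ge1$, let

$$\mathcal X_m(b)=\{x\in(1+4\mathbf Z)^k:\max|x_i|\le m,\ P(x)=b\}.$$

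**LEMMA 6.2.** *Let $\ell\ge2$ and $k\ge D(D+1)$.*

(i) *Uniformly in $b$, $|\mathcal X_m(b)|\ll m^{k-\ell^2}$.*

(ii) *For each prime $q$, let $\xi_q\in(1+4\mathbf Z_q)^k$ have at least $D$ distinct coordinates. There are an integer $Q\ge1$ and $\eta\in(0,1/2)$ with the following property. If $m$ is large, $|b_a|\le\eta m^a$ for all $a$, and $b\equiv P(\xi_q)$ modulo $Q\mathbf Z_q$ for all $q$, then $\mathcal X_m(b)$ contains $\gg m^{k-\ell^2}$ points with distinct coordinates, uniformly in $b$.*

**PROOF.** Let $\mathbf P=(P_1,P_2,\dots,P_D)$, and complete $b$ to $\mathbf b\in\mathbf Z^D$ by inserting entries of even index. The substitutions $z_i=(x_i-1)/4$ and $y_i=z_i+m$ turn $\mathbf P(x)=\mathbf b$ into equivalent systems $\mathbf P(z)=\mathbf c$ and $\mathbf P(y)=\mathbf n$.

A solution with $\max|x_i|\le m$ has $m/2\le y_i\le2m$, so $n_a\asymp m^a$. By Theorem A.1 there are $O(m^{k-D(D+1)/2})$ such solutions. There are $O(m^{\ell(\ell-1)})$ possible choices of the even entries, and $D(D+1)/2=\ell^2+\ell(\ell-1)$. This proves (i).

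For (ii), fix $\xi\in\mathbf R^k$ with $P_2(\xi)<1/2$ whose coordinates are distinct and form a set symmetric about 0. Then $P(\xi)=0$. Choose the even entries so that

$$b_a\equiv P_a(\xi_q)\pmod{Q\mathbf Z_q}\ \text{ for all }q,\qquad|b_a-m^aP_a(\xi)|\le\eta m^a.$$

There are $\gg m^{\ell(\ell-1)}$ choices. We bound both factors in Theorem A.1 from below, using the facts listed after it.

The vector $\mathbf c$ is an affine function of $\mathbf b$ with coefficients in $4^{-D}\mathbf Z$. If $Q$ is sufficiently divisible, $\mathbf c$ is therefore integral and lies in a prescribed neighborhood of the point $(\mathbf P((\xi_q-1)/4))_q$ of $\prod_q\mathbf Z_q^D$. By (b) and (c), $\mathfrak S(\mathbf n)=\mathfrak S(\mathbf c)\gg1$.

The vector $\zeta=1+\xi/4$ has distinct positive coordinates. If $\eta$ is small and $m$ is large, $(n_a/m^a)_a$ is close to $\mathbf P(\zeta)$. Hence $X\asymp m$ and $(n_a/X^a)_a$ is close to $\mathbf P(\zeta/\|\zeta\|_1)$. By (a), $\mathfrak J\gg1$ there.

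By Theorem A.1 and (d), each choice gives $\gg m^{k-D(D+1)/2}$ solutions with distinct coordinates. They lie in $\mathcal X_m(b)$ because $b_2\le m^2$. Summing over the choices proves (ii). □

**PROOF OF THEOREM 3.3.** By Lemma 2.1, deconvolution fails exactly when $S_\ell$ has a zero in $(1+4\mathbf Z)^k$ with distinct coordinates. The 2-adic condition is therefore necessary.

If $\ell=1$, a 2-adic zero forces $4\mid k$. Conversely, if $4\mid k$, take $k-1$ distinct positive elements of $1+4\mathbf Z$ together with minus their sum. This settles $\ell=1$.

Let $\ell\ge2$ and let $\xi_2$ be a 2-adic zero as in the statement. For odd $q$, let $\xi_q$ be an integer vector whose coordinates are distinct and symmetric about 0, so that $P(\xi_q)=0$. Lemma 6.2(ii) supplies $Q=2^gQ'$ with $Q'$ odd.

By Lemma 6.1 there is a rational zero $b^*$ of $\Theta$ with $b^*\equiv P(\xi_2)$ modulo $2^g\mathbf Z_2$. Its denominators are odd. Choose an integer $u\equiv1\pmod{2^g}$ divisible by $Q'$ times all these denominators, and set $b_a=u^ab_a^*$. Then $b$ is an integer zero of $\Theta$ satisfying all the congruences. Lemma 6.2(ii) now gives an integer zero of $S_\ell$ with distinct coordinates.

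For the last assertion, write $P(t)=(t,t^3,\dots,t^D)$ for a single variable $t$. Let $\Lambda$ be the closed subgroup of $\mathbf Z_2^\ell$ generated by the vectors $P(t)-P(1)$, $t\in1+4\mathbf Z_2$.

Distinct elements of $1+4\mathbf Z_2$ have distinct squares, so the Jacobian of $P$ has rank $\ell$ at any $D$-tuple of distinct elements. The values of $P$ on such tuples thus contain a coset of an open subgroup $\Lambda_0\subset\Lambda$. Each class of the finite group $\Lambda/\Lambda_0$ is a sum of boundedly many generators, and unused coordinates may be set equal to 1. Consequently, for large $k$, the values of $P$ on the tuples allowed in the theorem are exactly $kP(1)+\Lambda$.

Finally, write $\prod_{a=1,3,\dots,D}(z-5^a)=\sum c_iz^i$. Then $\sum c_iP(5^i)=0$, so $(\sum c_i)P(1)\in\Lambda$. The integer $\sum c_i=\prod(1-5^a)$ has valuation $2\ell$. Hence $4^\ell P(1)\in\Lambda$, and the coset $kP(1)+\Lambda$ depends only on $k$ modulo $4^\ell$. □

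We turn to the 2-adic analysis.

**LEMMA 6.3.** *Suppose $\ell=\ell^*<\infty$, and let $K=k\pm(\ell-1)$ be the last factor of a product in (3.1) that is divisible by $4^\ell$. Then $v(K)\ge w(\ell-1)+2$. If $\ell\ge2$, then $v(K)\ge\ell+2$ and $k\ge2\ell(2\ell-1)$, and only one of the two products is divisible by $4^\ell$.*

**PROOF.** Among consecutive positive integers exactly one has the largest valuation. In the given product let it be $k\pm c$. Every other factor $k\pm i$ has valuation $v(i-c)$.

The factors with $i>c$ contribute $v((\ell-1-c)!)\le2(\ell-1-c)$. Hence $4^{c+1}$ divides the product of the first $c+1$ factors, and minimality gives $c=\ell-1$. Therefore $v(K)\ge2\ell-v((\ell-1)!)=w(\ell-1)+2$.

For $\ell\ge2$ this is at least $\ell+2$, so

$$k\ge2^{\ell+2}-\ell+1\ge2\ell(2\ell-1).$$

The two candidates for $K$ differ by $2\ell-2$, so they cannot both be divisible by $2^{\ell+2}$. □

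Fix a level $\ell\ge1$. Write $(t)_a=t(t-1)\cdots(t-a+1)$ and $\Pi(t)=\prod_{t'\in L_\ell}(t-t')$. For $k\le a<k+\ell$, define integers $A_{ab}$ and rational numbers $B_{ab}$ by

$$(t)_a\equiv\sum_{b=0}^{k-1}A_{ab}(t)_b\pmod{\Pi(t)},\qquad B_{ab}=A_{ab}\frac{4^ab!}{4^ba!}.$$

Then $v(B_{ab})=v(A_{ab})+w(a)-w(b)$. Both $(t)_a$ and $\Pi(t)$ are divisible by $(t)_{k-\ell}$, so $A_{ab}=0$ for $b<k-\ell$. We regard $B$ as an $\ell\times\ell$ matrix, with rows $k\le a<k+\ell$ and columns $k-\ell\le b<k$.

Put $g_b(y)=y^b+\sum_aB_{ab}y^a$ for $0\le b<k$. The binomial theorem gives

$$(1+4y)^t=\sum_{b=0}^{k-1}(t)_b\frac{4^b}{b!}g_b(y),\qquad t\in L_\ell.\tag{6.1}$$

Taking determinants, we obtain

$$S_\ell(1+4y_1,\dots,1+4y_k)=S_\ell(1,\dots,1)F(y),\qquad F(y)=\frac{\det[g_b(y_i)]}{\det[y_i^b]},\tag{6.2}$$

where $S_\ell(1,\dots,1)>0$. By the Cauchy–Binet formula, $F-1$ is a sum over the nonempty minors of $B$, each multiplied by a Schur polynomial and a sign. The entry $B_{k+\ell-1,k-1}$ multiplies $h_\ell$, and the entry $B_{k,k-\ell}$ multiplies $e_\ell$.

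Call row $a$ *regular* if $w(a')>w(k-1)$ for $k\le a'\le a$. Call column $b$ *regular* if $w(b')<w(k)$ for $b\le b'<k$. The link with (3.1) is

$$\begin{aligned}w(k-1+i)-w(k-1)&=2i-v\big(k(k+1)\cdots(k+i-1)\big),\\ w(k)-w(k-i)&=2i-v\big(k(k-1)\cdots(k-i+1)\big).\end{aligned}\tag{6.3}$$

**LEMMA 6.4.** *If row $a$ and column $b$ are regular, then $B_{ab}\in2\mathbf Z_2$.*

**PROOF.** Since $w(i)-w(i-1)=2-v(i)$, regularity gives

$$w(a)\ge w(k-1)+1\ge w(k)-1\ge w(b).$$

We are done unless equality holds throughout. In that case $k$ is odd, $a>k$ and $b<k-1$. Regularity then gives $w(a-1)\ge w(a)$ and $w(b+1)\le w(b)$. Hence $4\mid a$ and $b\equiv3\pmod4$. We show that $A_{ab}$ is even.

Work modulo 2 and put $Z=t(t+1)$, so that $(t)_{2i}=Z^i$ and $(t)_{2i+1}=tZ^i$. In particular, $(t)_a\in\mathbf F_2[t^2]$.

The polynomial $\Pi$ is a product of an odd number $k$ of factors $t$ and $t+1$. Multiplying it by one more such factor gives $\tilde\Pi\in\mathbf F_2[t^2]$ of degree $k+1$. The remainder of $(t)_a$ modulo $\tilde\Pi$ lies in $\mathbf F_2[t^2]$ and so has degree at most $k-1$. It is therefore also the remainder modulo $\Pi$.

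Now $\mathbf F_2[t^2]$ is spanned by $Z^{2i}=(t)_{4i}$ and $t^2Z^{2i}=(t)_{4i+2}+(t)_{4i+1}$. No index congruent to 3 modulo 4 occurs. □

**LEMMA 6.5.** *If $2\le\ell=\ell^*<\infty$, then $F$ has a zero in $\mathbf Z_2^k$ with at least $k-1$ distinct coordinates.*

**PROOF.** By (6.3) and Lemma 6.3, exactly one line of $B$ is irregular, either the last row or the first column. Let $K$ be as in Lemma 6.3.

Suppose the last row is irregular, so $K=k+\ell-1$. Put $\alpha=B_{K,k-1}$. The polynomial $(t)_K$ vanishes on $L_\ell\setminus\{K\}$, so its remainder is $A_{K,k-1}\Pi(t)/(t-K)$. Evaluation at $t=K$ gives $A_{K,k-1}=1\cdot3\cdots(2\ell-1)$. This is odd, so $v(\alpha)\le0$.

With $u=t-k+\ell$, we have $\Pi(t)/(t-K)=(t)_{k-\ell}\prod_{i=1}^{\ell-1}(u-2i+1)$. Induction on $g$ gives the identity

$$\prod_{i=1}^{g}(u-2i+1)=\sum_{i=0}^g(-2)^{-i}\binom gi\frac{(g+i)!}{g!}(u)_{g-i}.$$

Taking $g=\ell-1$, we find

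$$\frac{B_{K,k-1-i}}{\alpha}=(-2)^i\binom{\ell-1}i\prod_{c=1}^i\frac{\ell-1+c}{k-c},\qquad0\le i<\ell.\tag{6.4}$$

Suppose instead that the first column is irregular, so $K=k-\ell+1$. Put $\alpha=B_{k,k-\ell}$. The remainder of $(t)_k$ is $(t)_k-\Pi(t)$. Evaluation at $t=k-\ell$ gives $A_{k,k-\ell}=\pm1\cdot3\cdots(2\ell-1)$, so again $v(\alpha)\le0$.

By (6.1), $g_{k-\ell}$ is a linear combination of the powers $x^t$, $t\in L_\ell$, where $x=1+4y$. Its derivative of order $k-\ell+1$ is therefore an even polynomial in $x$ of degree at most $2\ell-2$. That derivative is also divisible by $y^{\ell-1}$. It is thus a constant multiple of $(x^2-1)^{\ell-1}$, hence of $y^{\ell-1}(1+2y)^{\ell-1}$. Comparing coefficients gives

$$\frac{B_{k+i,k-\ell}}{\alpha}=2^i\binom{\ell-1}i\prod_{c=1}^i\frac{\ell-1+c}{k+c},\qquad0\le i<\ell.\tag{6.5}$$

The denominators in (6.4) and (6.5) equal $K\mp(\ell-1+c)$, and $0<\ell-1+c<2^{v(K)}$. Each fraction in the products is therefore a 2-adic unit. Thus all other entries of the irregular line lie in $2\alpha\mathbf Z_2$. The remaining entries of $B$ lie in $2\mathbf Z_2$ by Lemma 6.4. It follows that every nonempty minor other than $\alpha$ lies in $2\alpha\mathbf Z_2$.

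Hence $F/\alpha\in\mathbf Z_2[y]$. Modulo 2 it equals $\delta+h_\ell$ or $\delta+e_\ell$, with $\delta\in\{0,1\}$. Choose distinct $y_2,\dots,y_k\in\mathbf Z_2$, of which exactly $g$ are odd, as follows.

- For $\delta+e_\ell$, take $g=\ell-1$. The reduction is $\delta+y_1$.
- For $1+h_\ell$, take $g=1$. The reduction is $y_1+y_1^2+\cdots+y_1^\ell$.
- For $h_\ell$, take $g=2^\ell-\ell+1\le k-1$. Then $(1-z)^{-g}\equiv(1+z)^{\ell-1}$ modulo 2 and $z^{\ell+1}$, so the reduction is $y_1(1+y_1)^{\ell-1}$.

In each case there is a simple root modulo 2, and Hensel's lemma lifts it. □

**PROOF OF THEOREM 3.1.** Let $\ell<\ell^*$. If $\ell\ge1$, all rows and columns of $B$ are regular, so Lemma 6.4 gives $F\equiv1\pmod2$. By (6.2), $v(S_\ell(x))$ is constant on $(1+4\mathbf Z)^k$. This is also true for $\ell=0$. Moreover $v(S_k(x))=\binom k2$ is constant. By Lemma 2.1, $v(\gamma_j)$ does not depend on $j$, and it is 0 for the trivial representation. This proves (i).

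If $\ell^*=1$, then $4\mid k$, and (ii) was shown in the proof of Theorem 3.3. If $2\le\ell^*<\infty$, Lemmas 6.3 and 6.5 verify the hypotheses of Theorem 3.3, which gives (ii).

For $N=2k$, take the signature $(k-1,\dots,1,0)$, the half sum of the positive roots. Weyl's denominator formula gives its character as $\prod_{a<a'}2(\cos\theta_a+\cos\theta_{a'})$. This vanishes whenever one angle is $\pi$ and another is 0. □

**PROOF OF COROLLARY 3.2.** If $\ell^*<\infty$, Lemma 6.3 gives one of the congruences, with $c=\ell^*-1$. Conversely, suppose $v(k\pm c)\ge w(c)+2$ with $0\le c<k$. The product of the $c+1$ integers from $k$ to $k\pm c$ has valuation at least $w(c)+2+v(c!)=2c+2$. Hence $\ell^*\le c+1$.

A given $c$ excludes at most $2^{-c}X$ values $k\le X$. The density therefore exists and is the limit over finite unions of classes. Omitting classes contained in earlier ones, the values $c\le14$ exclude a set of density

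$$\tfrac14+2\sum_{g\in\{4,5,7,9,10,12,13,14,16,18,19\}}2^{-g}=0.45988\ldots.$$

The values $c\ge15$ add at most $2\sum_{c\ge15}2^{-c-3}=2^{-16}$. □

For the lower bounds we need many frequencies with small multipliers.

**LEMMA 6.6.** *Assume (3.2). Put $\kappa=3$ if $\ell=2$, and $\kappa=\ell^2$ otherwise. For all large $m$ there are $\gg m^{k-\kappa}$ signatures with*

$$\lambda_j\asymp m^2,\qquad d_j\asymp m^{k^2},\qquad|\gamma_j|\ll m^{-\beta}.$$

**PROOF.** By Lemma 2.1, it suffices to find $\gg m^{k-\kappa}$ points of $(1+4\mathbf Z)^k$ with $S_\ell(x)=O(1)$ and, for some fixed $\delta>0$,

$$\delta m\le|x_i|\le m,\qquad|x_i\pm x_{i'}|\ge\delta m\quad(i\ne i').\tag{6.6}$$

This is clear for $\ell=0$.

For $\ell=1$ and $k\ge3$, choose a real vector $\xi$ with sum 0 and with distinct $|\xi_i|\in(0,1)$. Let $x_1,\dots,x_{k-1}$ range over the values with $x_i/m$ near $\xi_i$, and determine $x_k$ by $P_1(x)=k$.

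For $\ell\ge2$, let $x^0=x(0)$. Apply Lemma 6.2(ii) with all $\xi_q=x^0$ and $b=P(x^0)$. This gives $\gg m^{k-\ell^2}$ points with $S_\ell(x)=S_\ell(x^0)$.

If such a point violates (6.6), some pair of its coordinates lies in a set of size $O(\delta m^2)$. By Lemma 6.2(i) in $k-2$ variables, each such pair has $O(m^{k-2-\ell^2})$ completions. For small $\delta$, at most half the points are lost.

When $\ell=2$, the same argument applies uniformly to every $b$ with

$$b_1\equiv P_1(x^0)\pmod Q,\qquad|b_1|\le\eta m,\qquad b_3=b_1^3-3S_2(x^0).$$

There are $\gg m$ such vectors, which gains a factor $m$. □

**PROOF OF THEOREM 3.4.** Since $\sigma$ is deconvolvable, $S_\ell(x(j))$ is a nonzero integer. For $j\in J_m$, Lemma 2.1 gives

$$d_j\ll m^{k^2},\qquad|\gamma_j|^{-1}\ll m^\beta/|S_\ell(x)|\le m^\beta.$$

Since $\lambda_j\ge j_1^2$, the degree of ill-posedness is at most $p\beta$. Under (3.2), Lemma 6.6 shows that it equals $p\beta$.

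Kim's estimator takes the form

$$f_X^n(g)=\sum_{j\in J_m}d_j\gamma_j^{-p}\,\frac1n\sum_{l=1}^n\chi_j(Y_l^{-1}g).$$

Its integrated squared bias is at most $C_0m^{-2s}$. By orthonormality of the characters, its integrated variance is at most

$$\frac1n\sum_{j\in J_m}d_j^2\gamma_j^{-2p}\ll\frac{m^{2k^2+2p\beta}}n\sum_{j\in J_m}S_\ell(x(j))^{-2}.$$

The last sum is $O(m^k)$, and balancing bias and variance gives (i).

In the setting of (iii), $S_\ell$ takes any given value $O(m^{k-\ell(\ell+1)/2})$ times on $J_m$. This is clear for $\ell\le1$. For $\ell=2$ it follows from Lemma 6.2(i), because $P_1$ has $O(m)$ values and then $S_2$ determines $P_3$. The sum is thus $O(m^{k-\ell(\ell+1)/2})$, which gives the upper bound in (iii).

For the lower bounds, take the signatures of Lemma 6.6. Their characters are real, so the span of their matrix coefficients has a real orthonormal basis $\psi_1,\dots,\psi_M$, each $\psi_i$ belonging to one signature. Here $M=\sum d_j^2\gg m^{\nu-\kappa}$. Define

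$$f_\omega=1+c\,m^{-s}M^{-1/2}\sum_{i=1}^M\omega_i\psi_i,\qquad\omega\in\{-1,1\}^M.$$

The Sobolev norm of $f_\omega-1$ is $O(c)$. Since $s>\nu/2$, Sobolev embedding shows that $f_\omega\ge1/2$ and $f_\omega\in\mathcal F_s$ when $c$ is small. The corresponding densities of $Y$ are then also at least $1/2$.

If $\omega$ and $\omega'$ differ in one coordinate, the chi-squared divergence between these densities of $Y$ is therefore

$$\ll c^2m^{-2s-2p\beta}/M\ll c^2m^{-(2s+2p\beta+\nu-\kappa)}.$$

Take $m\asymp n^{1/(2s+2p\beta+\nu-\kappa)}$. For small $c$, the Kullback–Leibler divergence between the laws of the two samples is at most 1. Assouad's lemma [Tsybakov (2009), Theorem 2.12] gives $\mathcal R_n\gg m^{-2s}\asymp\rho_n(\kappa)$.

Since $\kappa\le\ell^2$ always, and $\kappa=\ell(\ell+1)/2$ for $\ell\le2$, parts (ii) and (iii) follow. □

**PROOF OF PROPOSITION 4.1.** In the proof of Lemma 2.1 take $r=1$, and divide row $i$ of both limiting determinants by $x_i$. This shows that $\gamma_j$ is a nonzero constant times the divided difference

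$$\sum_i\frac1{x_i\prod_{i'\ne i}(x_i^2-x_{i'}^2)}.\tag{6.7}$$

Write $x_i^2=1+8u_i$. In $\mathbf Z_2$ we have $1/x_i=\sum_a\binom{2a}a(-2u_i)^a$, because both sides have the same square and are congruent to 1 modulo 4. Hence (6.7) equals

$$8^{1-k}\sum_{a\ge k-1}\binom{2a}a(-2)^ah_{a-k+1}(u).$$

The coefficient with index $a$ has valuation $w(a)$. By (6.3) and the hypothesis, the first term has strictly smaller valuation than all the others. The sum is therefore nonzero.

The character of the irreducible representation $\bigwedge^a\mathbf C^N$ at $R_\pi$ is

$$\binom Na\frac{(N-2a)^2-N}{N(N-1)}.$$

If $N$ is a square, it vanishes at $a=(N-\sqrt N)/2$.

For $N=17$, take $j=(3,3,3,2,2,2,1,1)$. Then $x$ is the set $\{1,-3,5,\dots,21\}$ with $1,-7,-15$ removed. For the full set, the terms of (6.7) are proportional to $\binom{21}{(21+x_i)/2}$. So for our $x$, (6.7) is proportional to

$$E(W^2-1)(W^2-49)(W^2-225),$$

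where $W$ is a sum of 21 independent random signs. The moments $EW^2,EW^4,EW^6$ are $21$, $1281$ and $126021$. The expectation equals $126021-275\cdot1281+11299\cdot21-11025=0$. □

## APPENDIX

**The Hilbert–Kamke problem.** Let $\mathbf P=(P_1,P_2,\dots,P_D)$. Write $\mathrm e(t)=\exp(2\pi it)$ and $\varphi_\alpha(t)=\mathrm e(\alpha_1t+\cdots+\alpha_Dt^D)$. For rational $\alpha$, let $G(\alpha)$ be the mean of the periodic function $\varphi_\alpha$ on $\mathbf Z$. The singular integral and singular series are

$$\mathfrak J(u)=\int_{\mathbf R^D}\Big(\int_0^1\varphi_\alpha(t)\,dt\Big)^k\mathrm e(-\alpha\cdot u)\,d\alpha,\qquad\mathfrak S(\mathbf n)=\sum_{\alpha\in(\mathbf Q/\mathbf Z)^D}G(\alpha)^k\mathrm e(-\alpha\cdot\mathbf n).$$

**THEOREM A.1** [Wooley (2023), Theorem 1.1 and the remark following it]. *Let $D\ge3$ and $k\ge D(D+1)$. Then $\mathfrak J$ and $\mathfrak S$ converge absolutely and are bounded. For positive integers $n_1,\dots,n_D$, put $X=\max_an_a^{1/a}$. As $\min_an_a\to\infty$, the number of solutions of $\mathbf P(y)=\mathbf n$ in nonnegative integers $y_1,\dots,y_k$ is*

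$$\{\mathfrak J(n_1/X,\dots,n_D/X^D)\,\mathfrak S(\mathbf n)+o(1)\}\,X^{k-D(D+1)/2}.$$

We use four standard complements. Note that $\mathbf P$ is a submersion at any point with at least $D$ distinct coordinates, over $\mathbf R$ or $\mathbf Q_q$.

(a) By Fourier inversion, $\mathfrak J$ is the continuous density of $\mathbf P(y)$ for $y$ uniform on $[0,1]^k$. It is positive at $\mathbf P(\xi)$ whenever $\xi\in(0,1)^k$ has at least $D$ distinct coordinates.

(b) Likewise, $\mathfrak S$ extends to the continuous density of $\mathbf P(y)$ for $y$ Haar distributed on $\prod_q\mathbf Z_q^k$. It is the absolutely convergent product of the local densities. It is therefore positive at $(\mathbf P(\xi_q))_q$ whenever every $\xi_q\in\mathbf Z_q^k$ has at least $D$ distinct coordinates.

(c) Adding a fixed integer to all the $y_i$ preserves Haar measure and acts on $\mathbf P(y)$ by a unipotent integral affine map. Hence $\mathfrak S$ is invariant under that map.

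(d) Only $o(X^{k-D(D+1)/2})$ of the solutions have two equal coordinates. To see this, put $\Phi(\alpha)=\sum_{0\le y\le X}\varphi_\alpha(y)$. By Hölder's inequality, the number with $y_1=y_2$ is at most

$$\int_{[0,1]^D}|\Phi(2\alpha)||\Phi(\alpha)|^{k-2}d\alpha\le\int_{[0,1]^D}|\Phi|^{k-1}\ll X^\epsilon\big(X^{(k-1)/2}+X^{k-1-D(D+1)/2}\big)$$

for every $\epsilon>0$. The last step is Vinogradov's mean value theorem; see Wooley (2016) and Bourgain, Demeter and Guth (2016).
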